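# Sharp Regret Bounds for the Re-Solved Randomized Linear Program in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

The randomized linear program computes bid prices by averaging the dual solutions of $K$ linear programs with sampled demands. Topaloglu showed, under a uniqueness assumption, that these bid prices are asymptotically optimal as the capacities and the expected number $\alpha$ of requests grow proportionally. We bound the regret against hindsight when the bid prices are recomputed at every request. We assume a fixed network with finitely many products and independent Poisson arrivals, but no uniqueness or nondegeneracy. The capacities in each sampled program are perturbed by the seats of at most one random product; on totally unimodular networks, an infinitesimal perturbation suffices. If $K$ exceeds a constant multiple of $\log\alpha$, then for all intensities, all capacities and every way of breaking ties between fares and bid prices, the regret is

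$$O\Big(1+\Phi+\frac{\sqrt\alpha\,\log\alpha}{K}\sqrt{\log\frac{eK}{\log\alpha}}\Big).$$

Here $\Phi$ is an explicit functional of the intensities, which is bounded exactly when each product's share of the remaining expected demand stays away from zero. In that case, order $\sqrt\alpha\log^{3/2}\alpha$ samples give bounded regret. Both terms are sharp in the worst case. For any intensities, no policy avoids the term $\Phi$ on all networks. The last term is attained on a single leg when samples are redrawn and ties are accepted.

**Keywords:** Revenue Management, Bid Prices, Simulation, Regret.

Under a bid price control, every flight leg carries a price, and an itinerary is sold when its fare covers the prices of its legs. The randomized linear program of Talluri and van Ryzin (1999) obtains these prices by simulation. It draws $K$ samples of the demand to come, solves the hindsight allocation problem for each of them and averages the dual solutions.

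Topaloglu (2009) proved that this method is asymptotically optimal. His theorem takes $K$ to be fixed, computes the bid prices once, assumes that the deterministic linear program has a unique dual or primal solution, and uses the primal solution to break ties between fares and bid prices. With $\alpha$ denoting the expected number of requests, his proof bounds the revenue loss by $O(\sqrt\alpha)$. The argument shows that the randomized and deterministic bid prices coincide with high probability, so it cannot detect any benefit from sampling. His experiments, which recompute the bid prices at every request, do show such a benefit. We study this re-solved version and ask how small its loss is and how many samples it needs.

The $O(\sqrt\alpha)$ bound for deterministic bid prices is due to Talluri and van Ryzin (1998), and Jasin and Kumar (2013) show that re-solving does not improve its order. Controls built on the primal solution do better. Reiman and Wang (2008) obtain a loss of $o(\sqrt\alpha)$, and Jasin and Kumar (2012) obtain a bounded loss under nondegeneracy. Arlotto and Gurvich (2019) remove this assumption for a single leg, and Bumpensanti and Wang (2020) and Vera and Banerjee (2021) remove it for networks. Li and Zhang (2026) reach bounded regret with a first-order method. Vera and Banerjee (2021) and Banerjee and Freund (2025) give conditions under which the regret stays bounded for time-varying arrivals. The latter paper and Arlotto, Liang, Liu and Wei (2026) give examples in which every policy is order $\sqrt\alpha$ away from the hindsight bound. Arlotto et al. also construct single-leg policies within a constant of the optimal policy when products disappear at known times.

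Among simulation-based methods, the closest work is Besbes, Kanoria and Kumar (2022); see also Zhang (2026). Their policy compares a fare with an averaged finite difference of hindsight values, in the spirit of Bertsimas and Popescu (2003). It therefore prices products rather than legs, and its guarantee adds a sampling error for every decision. Besbes et al. note that the randomized linear program has been studied without regret guarantees. For online linear programs, Bray (2024) obtains logarithmic regret from dual prices when valuations are continuous, and Xu, Shen, Glynn, Ye and Jaillet (2026) obtain polylogarithmic regret from a single sample in a nonstationary model. We know of no earlier bound below order $\sqrt\alpha$ for the randomized linear program with finitely many fares.

Our results concern a fixed network with independent Poisson arrivals. The upper bounds use a small random perturbation of the sampled programs, described in Section 2, and their constants depend on the network and the fares. We make three contributions. 1) For $K\ge C\log\alpha$, we prove the bound in the abstract for arbitrary intensities, capacities and tie breaking (Proposition 6). If each product's share of the remaining expected demand stays away from zero, then order $\sqrt\alpha\log^{3/2}\alpha$ samples give bounded regret from the bid prices alone. The same $K$ demand trajectories may be used throughout, so the intensities need not be known. 2) For samples redrawn at each request, we show that the dependence on $K$ is exact in the worst case, including its logarithms. Under the same condition on the shares, Topaloglu's tie breaking rule gives regret $O(1+\sqrt{\alpha\log(eK)}/K)$ for every $K\ge1$, which is also exact in the worst case over capacities (Propositions 7 and 8). Thus the loss from sampling decays almost like $1/K$, although Monte Carlo errors decay like $1/\sqrt K$. 3) For every profile of intensities, we show that no policy can avoid the term $\Phi$ on all networks (Proposition 9). This gives a necessary and sufficient condition for bounded regret against hindsight, and the optimal worst-case rate when the condition fails.

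We take from Vera and Banerjee (2021) the decomposition of the regret into losses at single requests, and the fact that rounding the deterministic solution gives a nearly harmless action. The main new step is Lemma 5, which bounds the number of costly decisions of any policy in terms of the regret of that same policy.

Section 1 states the model and Section 2 defines the heuristic. Section 3 proves the upper bounds. Section 4 proves the lower bounds and shows that the perturbation cannot be omitted in general.

## 1 Problem Formulation

There are $m$ flight legs and $n$ products. Selling product $j$ earns $f_j>0$ and consumes a nonzero vector $a_j\in\mathbb Z_+^m$ of seats. We let $A$ be the matrix with columns $a_j$ and call $(A,f)$ the network. The initial capacity vector $c\in\mathbb Z_+^m$ is arbitrary.

Requests arrive over $[0,\tau]$ according to independent Poisson processes, with intensity $\alpha\lambda_j(\cdot)$ for product $j$. The functions $\lambda_j$ are nonnegative, and their integrals are positive and sum to one. We call them the profile. The number $\alpha\ge2$ is then the expected number of requests. Taking $c$ proportional to $\alpha$ gives, after a change of time, the family of problems in Topaloglu (2009).

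Let $N_j(t)$ be the number of requests for product $j$ in $(t,\tau]$, and put

$$\Lambda_j(t)=\mathbb E N_j(t)=\alpha\int_t^\tau\lambda_j(s)\,ds,\qquad v(t)=\sum_j\Lambda_j(t).$$

We write $N(t)$ and $\Lambda(t)$ for the corresponding vectors. Almost surely, product $j$ is requested only at times with $\Lambda_j(t)>0$, and we consider only such times.

A policy accepts or rejects each request on arrival and never exceeds the capacities. It may use the past requests and any randomness independent of the arrival processes. We let $V$ be the largest expected revenue of a policy.

Throughout, $\|\cdot\|$ is the maximum norm, $e_j$ is the $j$th unit vector, $z^+=\max\{z,0\}$, $F=\max_jf_j$ and $\bar a=\max_{i,j}a_{ij}$.

## 2 Heuristic Strategies Based on the Randomized Linear Program

For capacities $x\ge0$ and demands $d\ge0$, define

$$L(x,d)=\max\{f\cdot y: Ay\le x,\ 0\le y\le d\}=\min_{\mu\in[0,F]^m}\Big\{x\cdot\mu+\sum_jd_j\,(f_j-a_j\cdot\mu)^+\Big\}.\tag{1}$$

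The second equality is linear programming duality. Since $A$ is nonnegative and integral, lowering a dual variable to $F$ never increases the dual objective. We let $\mathcal Y(x,d)$ and $\mathcal M(x,d)$ be the sets of maximizers and minimizers. For all $y\in\mathcal Y(x,d)$, $\mu\in\mathcal M(x,d)$ and $x'\ge0$, complementary slackness and weak duality give

$$y_j>0\ \Rightarrow\ f_j\ge a_j\cdot\mu,\qquad\quad y_j<d_j\ \Rightarrow\ f_j\le a_j\cdot\mu,\tag{2}$$

$$L(x',d)\le L(x,d)+\mu\cdot(x'-x).\tag{3}$$

No policy earns more than $L(c,N(0))$ on any sample path. The regret of a policy with expected revenue $B$ is

$$\mathrm{Reg}=\mathbb E L(c,N(0))-B,$$

and it is an upper bound on the loss $V-B$.

**Dual solutions.** A dual rule is a function $\mu(x,d,\omega)$ of nonnegative integer vectors $x,d$ and a random seed $\omega$. The rule is *local* if its value always lies in $\mathcal M(x',d)$ for some $x'\ge0$ with $\|x'-x\|\le\bar a$. In particular, any rule that returns an element of $\mathcal M(x,d)$ is local. Put $\rho=1/(n+1)$ and $D_j(x,d)=L(x,d)-L(x-a_j,d)$. A local rule is *two-sided* if, whenever $a_j\le x$,

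$$\mathbb P\{a_j\cdot\mu(x,d,\omega)\le D_j(x,d)\}\ge\rho,\qquad\mathbb P\{a_j\cdot\mu(x,d,\omega)\ge D_j(x,d)\}\ge\rho.\tag{4}$$

We have two rules in mind. Both draw $J$ uniformly from $\{0,1,\dots,n\}$, with $a_0=0$.

* The *perturbed rule* returns any element of $\mathcal M(x-a_J,d)$ if $a_J\le x$, and any element of $\mathcal M(x,d)$ otherwise.
* The *infinitesimal rule* returns an element of $\mathcal M(x,d)$ that maximizes $a_J\cdot\mu$.

The second rule only chooses among the optimal dual solutions of the usual sampled program.

**Lemma 1** *The perturbed rule is two-sided for every network. The infinitesimal rule is two-sided if $A$ is totally unimodular.*

**Proof** Let $a_j\le x$. By (3), we have $a_j\cdot\mu\le D_j(x,d)$ for $\mu\in\mathcal M(x,d)$, and $a_j\cdot\mu\ge D_j(x,d)$ for $\mu\in\mathcal M(x-a_j,d)$. The events $J=0$ and $J=j$ give the first claim. For the second claim, it suffices to show that $\mathcal M(x,d)$ and $\mathcal M(x-a_j,d)$ intersect.

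Take $y\in\mathcal Y(x-a_j/2,d)$. The point $(y,1/2)$ lies in the polytope $\{(y',\theta):Ay'+\theta a_j\le x,\ 0\le y'\le d,\ 0\le\theta\le1\}$, which is integral by total unimodularity. It is therefore a convex combination of integer points, with half of the weight on $\theta=0$ and half on $\theta=1$. Hence

$$L(x-a_j/2,d)\le\tfrac12L(x,d)+\tfrac12L(x-a_j,d).$$

For $\mu\in\mathcal M(x-a_j/2,d)$, the dual objectives at capacities $x$ and $x-a_j$ average to the left side. They are at least $L(x,d)$ and $L(x-a_j,d)$ respectively, so $\mu$ is optimal at both capacities. □

The test networks of Topaloglu (2009) are totally unimodular, because each product uses one seat on at most one leg into the hub and at most one leg out of it.

**The heuristic.** A scenario consists of a copy of the arrival processes and an independent seed. A batch consists of $K$ independent scenarios and is independent of the actual requests. Under *fresh sampling*, each request uses a new independent batch. Under *common sampling*, all requests use the same batch.

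Suppose that a request arrives at time $t$ when the remaining capacities are $x$. Let $N^k(t)$ count the requests after $t$ in scenario $k$, and let $\omega^k$ be its seed. The bid prices are

$$\bar\mu=\frac1K\sum_{k=1}^K\mu(x,N^k(t),\omega^k).$$

They do not depend on the product requested. A request for product $j$ with $a_j\not\le x$ is rejected. Otherwise, it is accepted if $f_j>a_j\cdot\bar\mu$ and rejected if $f_j<a_j\cdot\bar\mu$. We call this policy the re-solved heuristic.

The case $f_j=a_j\cdot\bar\mu$ is left to a tie rule, which may use any information other than the actual future requests. One example is to accept all ties. Two others use a solution $y^\circ=y^\circ(t,x)\in\mathcal Y(x,\Lambda(t))$ of the deterministic linear program, selected in any fixed measurable way.

* The *proportional rule* accepts with probability $y_j^\circ/\Lambda_j(t)$. This is the rule of Topaloglu (2009), evaluated at the current state.
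* The *threshold rule* accepts when $y_j^\circ\ge\Lambda_j(t)/2$, as in Vera and Banerjee (2021).

## 3 Regret Analysis of the Randomized Linear Program

For $\gamma>0$ and $0<h\le1$, define

$$\Phi_\gamma(\alpha)=\max_j\ \sup_{t:\Lambda_j(t)>0}\Lambda_j(t)\exp\Big(-\gamma\,\frac{\Lambda_j(t)^2}{v(t)}\Big),\qquad\psi(h)=h\sqrt{\log(e/h)}.$$

The function $\psi$ is increasing, while $\psi(h)/h$ is decreasing. Roughly, $\Phi_\gamma$ is the largest remaining demand for a product that can be swamped by the fluctuations of the total remaining demand. Our aim is to bound the regret by a constant multiple of $1+\Phi_\gamma(\alpha)+\sqrt\alpha\,\psi(K^{-1}\log\alpha)$. For the proportional rule we also need

$$S(\alpha)=\sum_j\int_0^\tau\alpha\lambda_j(t)\min\Big\{1,\frac{\sqrt{v(t)}}{\Lambda_j(t)}\Big\}\,dt.$$

The following estimates use $v(t)\le\alpha$ and, for the integrals, the substitution $z=\Lambda_j(t)$.

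1. For every profile, $\Phi_\gamma(\alpha)\le\sqrt{\alpha/\gamma}$ and $S(\alpha)\le n\sqrt\alpha\,(1+\log\alpha)$.
2. Call the profile *persistent* if, for some $\theta>0$, we have $\Lambda_j(t)\ge\theta v(t)$ for all $j$ and $t$. Then $\Phi_\gamma(\alpha)\le1/(\gamma\theta)$ and $S(\alpha)\le2n\sqrt{\alpha/\theta}$. Stationary profiles are persistent.
3. Suppose that $\Lambda_j(t)/\alpha$ lies between two positive multiples of $(\tau-t)^{p_j}$, with $p_j>0$. Let $p_+$ and $p_-$ be the largest and smallest exponents. Then $\Lambda_j(t)^2/v(t)$ has order $\alpha(\tau-t)^{2p_j-p_-}$. Hence $\Phi_\gamma(\alpha)$ has order $\alpha^{(p_+-p_-)/(2p_+-p_-)}$ for every $\gamma$. Also $S(\alpha)=O(\sqrt\alpha)$.

In this section, $C$ denotes a constant that depends only on $(A,f)$ and may change between occurrences. We scale the fares so that $F\max_j\sum_ia_{ij}=1$. Then $f_j$, $a_j\cdot\mu$ and $D_j$ all lie in $[0,1]$.

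We use two standard tools. The first is Bernstein's inequality for Poisson variables, which with a union bound gives

$$\mathbb P\{\|N(t)-\Lambda(t)\|\ge w\}\le2n\exp\Big(-\frac{w^2}{2(v(t)+w)}\Big).\tag{5}$$

The second is the theorem of Hoffman (1952). It states that the distance from a point to a nonempty polyhedron is at most a constant times the largest constraint violation, where the constant depends only on the constraint matrix. The set $\mathcal Y(x',d')$ is described by the constraints in (1) together with $f\cdot y\ge L(x',d')$, and $L$ is Lipschitz by its dual form. Hence there is $\kappa\ge1$, depending only on $(A,f)$, such that every $y$ feasible for $(x,d)$ satisfies

$$\operatorname{dist}\big(y,\mathcal Y(x',d')\big)\le\kappa\big(\|x-x'\|+\|d-d'\|+L(x,d)-f\cdot y\big).\tag{6}$$

We write $u=1$ for acceptance and $u=0$ for rejection. When $ua_j\le x$, define

$$\ell_j^u(x,d)=L(x,d+e_j)-uf_j-L(x-ua_j,d),\qquad g_j^u(t,x)=\mathbb E\,\ell_j^u(x,N(t)).$$

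Adding $ue_j$ to a solution for $(x-ua_j,d)$ shows that $\ell_j^u\ge0$. We also have $\ell_j^0\le f_j$ and

$$\ell_j^1(x,d)-\ell_j^0(x,d)=D_j(x,d)-f_j,\tag{7}$$

so that $\ell_j^u\le1$. For any $y\in\mathcal Y(x,d+e_j)$, considering the vector $y-ue_j$ shows that

$$y_j\ge1\ \Rightarrow\ a_j\le x\text{ and }\ell_j^1(x,d)=0,\qquad\quad y_j\le d_j\ \Rightarrow\ \ell_j^0(x,d)=0.\tag{8}$$

Let $t_r$ and $j_r$ be the time and product of the $r$th request, $x_r$ the capacities just before it, and $u_r$ the decision. Put $\ell_r=\ell_{j_r}^{u_r}(x_r,N(t_r))$ and $g_r=g_{j_r}^{u_r}(t_r,x_r)$. Let $\mathcal F_r$ be generated by the first $r$ requests and all the randomness of the policy, including all batches. The next lemma is the compensated coupling of Vera and Banerjee (2021).

**Lemma 2** *For any policy, the revenue collected from request $\sigma$ onward equals $L(x_\sigma,N(t_\sigma)+e_{j_\sigma})-\sum_{r\ge\sigma}\ell_r$. Moreover, $\mathrm{Reg}=\mathbb E\sum_r\ell_r=\mathbb E\sum_rg_r$.*

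**Proof** We have $x_{r+1}=x_r-u_ra_{j_r}$ and $N(t_r)=N(t_{r+1})+e_{j_{r+1}}$, and $N(t_r)=0$ at the last request. The first claim follows by telescoping. By the strong Markov property, given $\mathcal F_r$, the vector $N(t_r)$ has independent Poisson entries with means $\Lambda(t_r)$. Thus $\mathbb E[\ell_r\mid\mathcal F_r]=g_r$, and the second claim follows by taking $\sigma=1$. □

Given $t$, $j$ and $x$, the *safe* action is $u^*=1$ if $a_j\le x$ and $y_j^\circ\ge\Lambda_j(t)/2$, and $u^*=0$ otherwise. When $a_j\le x$, the other action is called *risky*. An integer demand vector $d\ge0$ is *typical* for $(t,j)$ if

$$\kappa\big(\|d-\Lambda(t)\|+\bar a\big)\le\Lambda_j(t)/8.$$

This notion does not involve $x$. We let $q_j(t)$ be the probability that $N(t)$ is not typical, and put $q_r=q_{j_r}(t_r)$.

**Lemma 3** *If $d$ is typical, then $\ell_j^{u^*}(x,d)=0$, and every local rule satisfies $(2u^*-1)(f_j-a_j\cdot\mu(x,d,\omega))\ge0$. In particular, $g_j^{u^*}(t,x)\le q_j(t)$. With $\gamma=1/(2048\kappa^2)$, we have*

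$$\mathbb E\sum_rq_r\le C\,\Phi_\gamma(\alpha).\tag{9}$$

**Proof** We omit the argument $t$. If $d$ is typical, then $\Lambda_j\ge8$ and $d_j\ge7\Lambda_j/8$. Let $x'$ be the capacity vector used by the local rule. By (6), there are $y\in\mathcal Y(x,d+e_j)$ and $y'\in\mathcal Y(x',d)$ within distance $\Lambda_j/8$ of $y^\circ$. If $y_j^\circ\ge\Lambda_j/2$, then $y_j$ and $y'_j$ are at least $3\Lambda_j/8\ge1$, and $u^*=1$. Otherwise, both are at most $5\Lambda_j/8<d_j$, and $u^*=0$. The first claims follow from (8) and (2).

If $\Lambda_j\ge16\kappa\bar a$, then (5) with $w=\Lambda_j/(16\kappa)\le v$ gives $q_j\le C\exp(-2\gamma\Lambda_j^2/v)$. The same bound holds for smaller $\Lambda_j$ after enlarging $C$, because then $\Lambda_j^2/v\le16\kappa\bar a$. By the definition of $\Phi=\Phi_\gamma(\alpha)$, we obtain $q_j\le C\min\{1,\Phi^2/\Lambda_j^2\}$. Therefore

$$\mathbb E\sum_rq_r=\sum_j\int_0^\tau\alpha\lambda_j(t)\,q_j(t)\,dt\le Cn\int_0^\infty\min\{1,\Phi^2/z^2\}\,dz=2Cn\Phi.\qquad\square$$

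We keep this value of $\gamma$ for the rest of the section. By Lemma 3, typical scenarios never favor the risky action. We can therefore use a multiplicative tail bound, which detects a loss $g$ with about $1/g$ samples.

**Lemma 4** *Let the dual rule be two-sided, and fix $t$, $j$ and $x\ge a_j$. Put $q=q_j(t)$ and $g=g_j^{1-u^*}(t,x)$, and suppose that $g>2q$. For a batch, let $\hat q$ be the fraction of scenarios in which $N^k(t)$ is not typical, and define*

$$Z_k=(2u^*-1)\big(f_j-a_j\cdot\mu(x,N^k(t),\omega^k)\big),\qquad G=\Big\{\sum_kZ_k^+\le K\rho g/4\Big\}.$$

*(a) If the heuristic takes the risky action and $G$ does not occur, then $g\le4\hat q/\rho$.*

*(b) With $\beta=\rho/16$, we have $\mathbb P(G)\le2e^{-\beta Kg}$ and $\mathbb P(G\cap\{\sum_kZ_k<0\})\le2Kq\,e^{-\beta Kg}$.*

**Proof** We have $|Z_k|\le1$, and $Z_k\ge0$ in typical scenarios. The risky action requires $\sum_kZ_k\le0$, which implies $\sum_kZ_k^+\le K\hat q$. This proves (a).

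For typical $d$, Lemma 3 and (7) give $\ell_j^{1-u^*}(x,d)=(2u^*-1)(f_j-D_j(x,d))$. By (4), given $N^k(t)=d$, the variable $Z_k$ is at least this quantity with probability at least $\rho$. Hence $\mathbb EZ_k^+\ge\rho(g-q)\ge\rho g/2$. Since $e^{-z}\le1-5z/8$ on $[0,1]$, we get $\mathbb E\exp(-Z_k^+)\le\exp(-5\rho g/16)$.

Let $G_k=\{\sum_{k'\ne k}Z_{k'}^+\le K\rho g/4\}$. Markov's inequality gives

$$\mathbb P(G_k)\le\exp\big(K\rho g/4-5(K-1)\rho g/16\big)\le2e^{-\beta Kg}.$$

The event $G_k$ contains $G$ and is independent of $Z_k$. A negative sum requires $Z_k<0$ for some $k$, and $\mathbb P\{Z_k<0\}\le q$. A union bound completes the proof of (b). □

Decisions with loss below about $1/K$ escape detection, and charging this loss to every request would cost $\alpha/K$. The next lemma gives a better count. An action can be costly only when the optimal solutions leave little room for it, and a policy that exceeds this room must incur regret.

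**Lemma 5** *Let $0<h\le1$ and $b=\log(e/h)$.*

*(a) Suppose that $g_j^u(t,x)\ge h$. For $y\in\mathcal Y(x,\Lambda(t))$, put $y_j^1=y_j$ and $y_j^0=\Lambda_j(t)-y_j$. Then every such $y$ satisfies $y_j^u\le C(\sqrt{v(t)\,b}+b)$.*

*(b) There is $C_1\ge1$, depending only on $(A,f)$, such that every policy satisfies*

$$\mathbb E\,\#\{r:g_r>h\}\le C_1\big(\sqrt{\alpha b}+b+\mathrm{Reg}\big).$$

**Proof** By (5), we can choose $w=C(\sqrt{v(t)\,b}+b)$ so that $\mathbb P\{\|N(t)-\Lambda(t)\|>w\}<h$. Since $\ell_j^u\le1$, the event $\ell_j^u(x,N(t))>0$ has probability at least $h$. Hence some $d$ satisfies both $\|d-\Lambda(t)\|\le w$ and $\ell_j^u(x,d)>0$. By (6), there is $y'\in\mathcal Y(x,d+e_j)$ with $\|y'-y\|\le\kappa(w+1)$. By (8), we have $y_j'<1$ if $u=1$, and $y'_j>d_j\ge\Lambda_j(t)-w$ if $u=0$. In both cases, $y_j^u\le(\kappa+1)(w+1)$. This proves (a).

For (b), fix $j$ and $u$. Let $\sigma$ be the first index $r$ with $j_r=j$, $u_r=u$ and $g_r>h$. This is a stopping time, and there is nothing to count if no such index exists. Let $s$ be the vector of sales from request $\sigma$ onward, and put $\xi=\|N(t_\sigma)-\Lambda(t_\sigma)\|$ and $R=\sum_r\ell_r$.

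The vector $s$ is feasible for $(x_\sigma,N(t_\sigma)+e_j)$, and by Lemma 2 its value is within $R$ of the optimum. By (6), there is $y\in\mathcal Y(x_\sigma,\Lambda(t_\sigma))$ with $\|s-y\|\le\kappa(\xi+1+R)$.

From request $\sigma$ onward, product $j$ is accepted $s_j$ times and rejected $N_j(t_\sigma)+1-s_j$ times. The number of times it receives action $u$ is therefore at most

$$y_j^u+(\kappa+1)(\xi+1)+\kappa R.$$

Part (a) bounds $y_j^u$ by $C(\sqrt{\alpha b}+b)$. Also, $\mathbb E[\xi^2\mid\mathcal F_\sigma]\le v(t_\sigma)\le\alpha$ and $\mathbb ER=\mathrm{Reg}$. Taking expectations and summing over the $2n$ pairs $(j,u)$ proves (b). □

We can now prove the main result.

**Proposition 6** *For every network, there are constants $C,\gamma>0$ with the following property. Let the re-solved heuristic use a two-sided dual rule, fresh or common sampling, and any tie rule. Then for all profiles, all capacities, all $\alpha\ge2$ and all $K\ge C\log\alpha$,*

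$$\mathrm{Reg}\le C\Big[1+\Phi_\gamma(\alpha)+\sqrt\alpha\ \psi\Big(\frac{\log\alpha}{K}\Big)\Big].$$

**Proof** Put $\varepsilon=(n+1)\log\alpha/(\beta K)$. By the assumption on $K$, we may suppose that $\varepsilon\le1/(2C_1)$.

We condition on all the actual requests, which does not change the distribution of the batches. The state $x_r$ belongs to the set of nonnegative vectors $c-As$ with $s\in\{0,\dots,r-1\}^n$, which has at most $r^n$ elements. Consider the states $x\ge a_{j_r}$ in this set at which the risky action for $(t_r,j_r)$ has expected loss above $\max\{\varepsilon,2q_r\}$. Let $E_r$ be the event that, for the batch used at request $r$, the event $G$ of Lemma 4 occurs at one or more of these states. Its conditional probability is at most

$$2r^ne^{-\beta K\varepsilon}=2r^n\alpha^{-(n+1)}.$$

Let $\hat q_r$ be the fraction of scenarios in this batch that are not typical for $(t_r,j_r)$. Its conditional mean is $q_r$. Neither statement requires $x_r$ to be independent of the batch.

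On every sample path,

$$g_r\le\min\{g_r,\varepsilon\}+2q_r+\frac4\rho\,\hat q_r+\mathbf 1(E_r).\tag{10}$$

This is clear if $g_r\le\max\{\varepsilon,2q_r\}$ or if $E_r$ occurs. In the remaining case the action is risky by Lemma 3, and Lemma 4(a) applies.

The total number of requests is Poisson with mean $\alpha$, so its $(n+1)$st moment is at most $C\alpha^{n+1}$. Thus $\mathbb E\sum_r\mathbf 1(E_r)\le C$. Summing (10) and using Lemma 2 and (9), we get

$$\mathrm{Reg}\le\mathbb E\sum_r\min\{g_r,\varepsilon\}+C\big(1+\Phi_\gamma(\alpha)\big).$$

We have $\int_0^\varepsilon\log(e/h)\,dh\le2\varepsilon\log(e/\varepsilon)\le2$. Lemma 5(b) and the Cauchy–Schwarz inequality therefore give

$$\mathbb E\sum_r\min\{g_r,\varepsilon\}=\int_0^\varepsilon\mathbb E\,\#\{r:g_r>h\}\,dh\le C_1\big(\sqrt{2\alpha}\,\psi(\varepsilon)+2+\varepsilon\,\mathrm{Reg}\big).$$

The regret is finite and $C_1\varepsilon\le1/2$, so the last term can be absorbed into the left side of the preceding inequality. Finally, $\psi(\varepsilon)\le C\psi(K^{-1}\log\alpha)$ because $\psi(h)/h$ is decreasing. □

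For a persistent profile and $K\ge\sqrt\alpha\log^{3/2}\alpha$, the regret is thus bounded as $\alpha\to\infty$. When $V$ grows linearly in $\alpha$, as in the scaling of Topaloglu (2009), the revenue ratio is $1-O(1/\alpha)$. With common sampling and accepted ties, the only demand information used is a set of $K$ independent past booking records with the same law as the current requests.

A tie rule based on the primal solution removes the restriction on $K$.

**Proposition 7** *Let the re-solved heuristic use fresh sampling. The following hold for all profiles, all capacities, all $\alpha\ge2$ and all $K\ge1$, with $C$ and $\gamma$ depending only on the network.*

*(a) With a two-sided dual rule, the regret is at most $C[\Phi_\gamma(\alpha)+S(\alpha)\,\psi(1/K)]$ under the proportional rule, and at most $C\Phi_\gamma(\alpha)$ under the threshold rule.*

*(b) With any local dual rule, the corresponding bounds are $C[K\Phi_\gamma(\alpha)+S(\alpha)]$ and $CK\Phi_\gamma(\alpha)$.*

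**Proof** Condition on $(t_r,j_r,x_r)=(t,j,x)$, which is independent of the current batch. We use the notation of Lemma 4. If $a_j\not\le x$ or $g\le2q$, then $g_r\le2q$. Suppose otherwise, and let $\pi$ be the probability that the tie rule selects the risky action.

For the threshold rule, $\pi=0$. For the proportional rule, Lemma 5(a) with $b=\log(e/g)$ gives $\pi\le C(\sqrt{vb}+b)/\Lambda_j$. If $b\le v$, then $b\le\sqrt{vb}$. If $b>v$, then $\sqrt{vb}/\Lambda_j\ge1$. Since $\pi\le1$, in both cases

$$g\pi\le C\,\psi(g)\min\{1,\sqrt v/\Lambda_j\}.\tag{11}$$

For a two-sided rule, Lemma 4 and Markov's inequality for $\hat q$ bound the probability of the risky action by

$$\frac{4q}{\rho g}+2Kq\,e^{-\beta Kg}+2\pi e^{-\beta Kg}.$$

The three terms cover the complement of $G$, a strict comparison on $G$, and a tie on $G$. Since $Kg\,e^{-\beta Kg}\le1/\beta$ and the safe action loses at most $q$, the conditional mean of $g_r$ is at most $Cq+2g\pi e^{-\beta Kg}$. Moreover, $\psi(g)\le\max\{1,Kg\}\,\psi(1/K)$, so that $\psi(g)e^{-\beta Kg}\le C\psi(1/K)$. Using (11), summing over the requests and applying (9) proves (a).

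For a local rule, a strict comparison in favor of the risky action requires a scenario that is not typical, by Lemma 3. This has probability at most $Kq$. The conditional mean of $g_r$ is then at most $(K+1)q+g\pi$, and (b) follows from (9), (11) and $\psi\le1$. □

Part (b) covers the unperturbed randomized linear program with any selection from $\mathcal M(x,d)$. For fixed $K$ and proportional ties, its regret is $O(\sqrt\alpha\log\alpha)$ for every network and profile, with no uniqueness assumption.

## 4 Sharpness of the Regret Bounds

We examine in turn the sampling term, the term $\Phi_\gamma$ and the two-sidedness condition. The fares are no longer normalized.

### 4.1 Number of Samples

Consider one leg and two products that each use one seat. The fares are $f_1=2$ and $f_2=1$. Requests arrive at rates $1$ and $5$ over $[0,T]$, where $T\ge2$ is an integer, so that $\alpha=6T$. The heuristic uses fresh sampling and any dual rule with values in $\mathcal M(x,d)$. This includes the infinitesimal rule, which is two-sided here. The following lower bounds hold even against the optimal policy.

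**Proposition 8** *There are absolute constants $\delta,C>0$ such that, for all $T$ and $K$, the expected revenue $B$ of the heuristic on this problem satisfies*

$$V-B\ge\delta\sqrt T\,\psi(h)-C$$

*in each of the following cases.*

*(a) Ties are accepted, the capacity is $2T$, and $h=\min\{1,K^{-1}\log T\}$.*

*(b) Ties follow the proportional rule, the capacity is a suitable function of $T$ and $K$, and $h=1/K$.*

**Proof** Proposition 7(a) for the threshold rule shows that $V$ is within a constant of the hindsight bound. It therefore suffices to bound the regret from below. By enlarging $C$, we may assume that $T$ is large and $K\le T$.

Let $Q$ be the upper tail of the standard normal distribution. Put $\theta=Q(40)\,h$ and define $z\ge40$ by $Q(z)=\theta$. Then $\log(e/h)\le z^2=O(\log T)$. In case (b), we take the capacity $\lfloor T+z\sqrt T\rfloor$.

We consider only times $t\le T'=3T/4$, and write $s=T-t$. Let $X_t$ be the remaining capacity, and put

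$$\Delta_t=X_t-s-z\sqrt s,\qquad p(t,x)=\mathbb P\{N_1(t)\ge x\}.$$

Under fresh sampling, $X_t$ is a Markov jump process. Let $\eta=\eta(t,X_t)\le5$ be the rate at which it sells product 2. The process $\Delta_t$ falls by one at each sale and otherwise rises at rate $1+z/(2\sqrt s)$. If $d_1\ge x\ge1$, then $\ell_2^1(x,d)=1$. Lemma 2 therefore gives

$$\mathrm{Reg}\ge\mathbb E\int_0^{T'}\eta(t,X_t)\,p(t,X_t)\,dt.\tag{12}$$

*Step 1: sales rates.* By Cramér's theorem on moderate deviations (Feller 1971, Section XVI.7), the ratio $\mathbb P\{N_1(t)\ge s+w\sqrt s\}/Q(w)$ tends to one uniformly over $s\in[T/4,T]$ and $0\le w\le\log T$. The bounds $w/(1+w^2)\le\sqrt{2\pi}\,e^{w^2/2}Q(w)\le1/w$ then give an absolute constant $\delta_1>0$ such that

$$\Delta_t>0\ \Rightarrow\ p\le2\theta,\qquad\quad\Delta_t\le180\sqrt T/z\ \Rightarrow\ p\ge\tfrac12Q(z+360/z)\ge\delta_1\theta.\tag{13}$$

If $d_1<x$, then every element of $\mathcal M(x,d)$ is at most one, since a larger value would force $y_2=0$ and $y_1=x$. Hence $\bar\mu\le1$ with probability at least $(1-p)^K$.

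Suppose that $\Delta_t>0$. Then $X_t>s$, and product 1 is accepted under either tie rule. In case (a),

$$\eta\ge5(1-p)^K\ge5e^{-4\theta K}\ge5T^{-1/4}.\tag{14}$$

In case (b), $y_2^\circ=\min\{X_t-s,5s\}\ge z\sqrt s$, so that $\eta\ge(1-2\theta K)\,z/\sqrt s$. In both cases,

$$\Delta_t>0\ \Rightarrow\ \eta\ge\frac{3z}{4\sqrt s}.\tag{15}$$

*Step 2: reaching zero.* Let $\sigma$ be the first time at which $\Delta_t\le0$. Then $\Delta_\sigma>-1$. In case (b), $\sigma=0$. We show that $\mathbb P\{\sigma\le T/2\}\ge1/2$ in case (a).

Consider the increasing concave function $\varphi(w)=w+T^{1/4}\min\{w,T^{2/3}\}$, with right derivative $\varphi'$. By concavity, the drift of $\varphi(\Delta_t)$ before $\sigma$ is at most

$$-\varphi'(\Delta_t)\Big(\eta-\frac{z}{2\sqrt s}\Big).$$

If $\Delta_t\ge T^{2/3}$, then $Kp=o(1)$ by (5), so $\eta=5-o(1)$. If $0<\Delta_t<T^{2/3}$, then $\varphi'(\Delta_t)\ge T^{1/4}$ and (14) applies. The drift is thus uniformly at most $-5+o(1)$. Since $\varphi(\Delta_0)-\varphi(-1)\le(1+o(1))T$, Dynkin's formula gives $\mathbb E\min\{\sigma,T/2\}\le T/4$. The claim follows from Markov's inequality.

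*Step 3: sales near zero.* Condition on the history up to $\sigma$, on the event $\sigma\le T/2$. The drift of $(\Delta_t^+)^2$ is zero when $\Delta_t\le0$. When $\Delta_t>0$, it is at most

$$2\Delta_t\Big(1+\frac z{2\sqrt s}\Big)+(1+\eta)(1-2\Delta_t)\le6-\tfrac23\,\eta\Delta_t,$$

by (15). Dynkin's formula yields

$$\mathbb E\,\Delta_{T'}^+\le\sqrt{6T},\qquad\mathbb E\int_\sigma^{T'}\eta\,\Delta_t^+\,dt\le9T.\tag{16}$$

The number of sales in $(\sigma,T']$ is

$$X_\sigma-X_{T'}=(T'-\sigma)+z\big(\sqrt{T-\sigma}-\sqrt{T/4}\big)+\Delta_\sigma-\Delta_{T'}.$$

In expectation, at most $T'-\sigma$ of these are sales of product 1. Since $z\ge40$, it follows that

$$\mathbb E\int_\sigma^{T'}\eta\,dt\ge z\sqrt T/5-1-\sqrt{6T}\ge z\sqrt T/10.$$

By (16), the times with $\Delta_t>180\sqrt T/z$ contribute at most $z\sqrt T/20$ to this expectation. At all other times, $p\ge\delta_1\theta$ by (13). Removing the conditioning and using (12), we get $\mathrm{Reg}\ge\delta_1\theta z\sqrt T/40$. Finally, $\theta z\ge Q(40)\,\psi(h)$. □

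Consider fresh sampling, a two-sided dual rule and persistent profiles. Propositions 6 to 8 show that the number of samples needed to guarantee bounded loss on every network, uniformly over capacities, has exact order $\sqrt\alpha\log^{3/2}\alpha$ when ties are accepted. It has exact order $\sqrt{\alpha\log\alpha}$ under the proportional rule.

### 4.2 Arrival Intensities

The next result extends the newsvendor argument behind the examples of Banerjee and Freund (2025) and Arlotto et al. (2026) to every profile.

**Proposition 9** *For every profile and every $\gamma>0$, there are $n$ single-leg networks and a constant $C$ with the following property. For each $\alpha\ge2$, on at least one of these networks and with a suitable capacity, every policy has*

$$\mathrm{Reg}\ge e^{-10}\,\Phi_\gamma(\alpha)-C.$$

**Proof** Fix an integer $M\ge\max\{8,4/\sqrt\gamma\}$. In network $j$, product $j$ uses one seat and has fare 1, while every other product uses $M$ seats and has fare $2M$. Put $W=M\sum_{k\ne j}N_k(0)$, and take the capacity $c=\lfloor\mathbb EW+\Lambda_j(0)/2\rfloor$.

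We have $L(c,N(0))=c+W$ whenever $0\le c-W\le N_j(0)$. By (5), this condition fails with probability exponentially small in $\alpha$. The Cauchy–Schwarz inequality then gives $\mathbb EL(c,N(0))\ge c+\mathbb EW-C$. A policy that sells $s_j$ units of product $j$ earns at most

$$s_j+2\min\{W,c-s_j\}=c+W-|c-W-s_j|.$$

Hence $\mathrm{Reg}\ge\mathbb E|c-W-s_j|-C$.

Fix $t$, and abbreviate $\Lambda_j=\Lambda_j(t)$ and $v=v(t)$. It suffices to prove that $\mathrm{Reg}\ge e^{-10}\Lambda_j\exp(-\gamma\Lambda_j^2/v)-C$. If $\Lambda_j\le64$ or $\Lambda_j\ge v/2$, then the first term on the right is bounded and there is nothing to prove. Otherwise, $\xi=\sum_{k\ne j}N_k(t)$ is Poisson with mean $b>v/2>\Lambda_j>64$.

Given the history up to $t$, we can write $c-W-s_j=\zeta-M\xi-s'$, where $\zeta$ is known and $0\le s'\le N_j(t)$. The variables $\xi$ and $N_j(t)$ are independent of each other and of this history. Put $w=2\Lambda_j/M$. Applying Jensen's inequality to $N_j(t)$, and distinguishing whether $\zeta\le Mb$, gives

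$$\mathbb E|c-W-s_j|\ge\inf_\zeta\,\mathbb E\big(|\zeta-M\xi|-\Lambda_j\big)^+\ge\Lambda_j\min\big\{\mathbb P\{\xi\ge b+w\},\ \mathbb P\{\xi\le b-w\}\big\}.$$

For an integer $i\ge1$, the inequalities $i!\le e\sqrt i\,(i/e)^i$ and $\log(i/b)\le(i-b)/b$ give

$$\mathbb P\{\xi=i\}\ge\frac{1}{e\sqrt i}\exp\Big(-\frac{(i-b)^2}{b}\Big).$$

On each side of $b$, at least $\sqrt b$ integers lie at a distance between $w$ and $w+2\sqrt b$ from $b$. They belong to $[b/2,3b/2]$ and satisfy $(i-b)^2\le2w^2+8b$. Both tail probabilities are therefore at least $e^{-10}\exp(-2w^2/b)$. The proof is complete, since $2w^2/b\le16\Lambda_j^2/(M^2v)\le\gamma\Lambda_j^2/v$. □

Thus, for each network, the heuristic with enough samples has regret $O(1+\Phi_\gamma)$ for some $\gamma$. Conversely, for each $\gamma$, some network forces regret of order $\Phi_\gamma$ on all policies. For example, suppose that one intensity falls linearly to zero at departure while the others stay between positive constants. The optimal worst-case regret then has order $\alpha^{1/3}$, and the heuristic attains it.

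**Corollary 10** *For a given profile, regret bounded uniformly in $\alpha$ and the capacities is achievable on every network if and only if the profile is persistent. In that case, it is achieved by the re-solved heuristic with a two-sided dual rule, any tie rule and $K\ge\sqrt\alpha\log^{3/2}\alpha$.*

**Proof** Sufficiency follows from Proposition 6 for large $\alpha$, and from $\mathrm{Reg}\le F\alpha$ otherwise.

If the profile is not persistent, then some share $\Lambda_j(t)/v(t)$ has infimum zero over the times with $v(t)>0$. This share does not depend on $\alpha$, is continuous in $t$ and is positive at $t=0$. It therefore takes arbitrarily small positive values $\theta$. At such a time, choose $\alpha$ so that $v(t)=\theta^{-2}$. Then $\Lambda_j(t)=1/\theta$ and $\Phi_1(\alpha)\ge1/(e\theta)$. By Proposition 9, the optimal regret is unbounded on one of $n$ fixed networks. □

Proposition 9 and Corollary 10 concern the hindsight bound. For a profile that is not persistent, they do not say that the loss $V-B$ of the heuristic must be large.

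### 4.3 Choice of Dual Solutions

Proposition 6 fails on general networks if the sampled programs are not perturbed.

**Proposition 11** *There is a two-leg network with stationary arrivals on which, for suitable capacities, the re-solved heuristic with accepted ties has $V-B=\Omega(\alpha)$. This holds for every $K$ and every dual rule with values in $\mathcal M(x,d)$.*

**Proof** Products 1 and 2 use the seats $(2,0)$ and $(0,2)$, have fare 2 and arrive at rate 1. Product 3 uses $(1,1)$, has fare 3 and arrives at rate 2. The horizon is an integer $T\ge4$ and the capacities are $(T+1,T)$. The difference $x_1-x_2$ is always odd.

Suppose that $x_1>x_2$. If some $\mu\in\mathcal M(x,d)$ had $\mu_1>1$, then complementary slackness would force $y_1=0$ and $y_3=x_1>x_2$, which is infeasible. Hence $\bar\mu_1\le1$, and product 1 is accepted whenever it fits. The case $x_2>x_1$ is symmetric.

Each of the first $\lfloor T/4\rfloor$ requests fits, so it results in a sale of product 1 or 2 with probability at least $1/4$. The revenue equals $3/2$ times the number of seats sold, minus the number of these sales. Thus $B\le3T-T/16+O(1)$. Accepting only product 3 earns $3T-O(1)$ in expectation, by (5). □

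In summary, re-solving and a small random perturbation allow the bid prices of the randomized linear program to attain the best worst-case regret against hindsight for every profile, whatever the tie rule, with about $\sqrt\alpha$ samples. The constants come from Hoffman's bound and may be large for large networks. The lower bounds on the number of samples are proved for fresh sampling, and we do not know whether common sampling saves a logarithmic factor.
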